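# Incremental Aggregated PCA Without Retraction Converges for Every Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the IARG-PCA method of Wang, Jiao, Wai and Gu (2023), a token carries a unit vector and a sum of stale Riemannian gradients around a network. The vector is rescaled to unit length after every step. The known guarantees need a small step size and a good initial point. We ask what happens if the vector is never rescaled, so that the agents use only its direction. We show that under cyclic visits the method then tunes itself. A Pythagorean inequality for stale tangent vectors makes the length of the iterate act as an AdaGrad accumulator, already corrected for the delay. For every step size and initial point, the directions converge to an eigenvector. After an arbitrarily small random perturbation of the first lap, they converge linearly to the leading eigenvector with probability one. We also find the exact stability threshold of cyclic incremental aggregation for arbitrary symmetric component Hessians. The effective step size almost surely ends strictly below it.

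## 1 INTRODUCTION

Suppose that $N\ge2$ agents hold data matrices $X_1,\dots,X_N$, with $n$ columns in total and $d\ge 2$ rows. Put $A_i:=X_iX_i^\top/n$ and $A:=\sum_iA_i$. Distributed principal component analysis (PCA) is the problem

$$\min_{w\in\mathbb S^{d-1}}\ \mathcal F(w):=\sum_{i=1}^Nf_i(w),\qquad f_i(w):=-\tfrac12w^\top A_iw. \tag{1}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, with unit eigenvectors $v_1,\dots,v_d$, and let $\Delta:=\lambda_1-\lambda_2$.

IARG-PCA (Wang et al., 2023) solves (1) while using one agent and one link at a time. Its analysis takes a step size of order $\Delta/(NR^2)$, where $R$ bounds the squared norms of the samples. Some restriction is necessary: we show below that $v_1$ is unstable under cyclic visits once the step size exceeds $\pi^2/(2N(\lambda_1-\lambda_d))$. A safe step size thus depends on information that no single agent has.

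Wang et al. regard the rescaling to unit length, or *retraction*, as essential to aggregating gradients on the sphere. We ask: **what does the method do without it?** With fresh gradients, each step is orthogonal to the iterate, so the iterate lengthens and its direction moves more slowly. Stale gradients are orthogonal only to past iterates. They can shorten the current one, and they need not vanish individually even at the solution. Nevertheless, removing the retraction removes the restriction on the step size.

### 1.1 Our Contributions

- We prove a delayed Pythagorean inequality. Once a step is one lap old, it contributes at least $N$ times its squared length to the squared length of the iterate. For any smooth finite sum on the sphere and any step size, the squared gradients are then summable. Too large a step size costs only a logarithmic factor (Theorem 1).
- We determine exactly when linearized cyclic aggregation is stable. The component Hessians may be indefinite and need not commute. Stability is lost only by period doubling, and no step size stabilizes a strict saddle (Theorem 2).
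- For PCA, we prove global, almost sure, linear convergence to $\pm v_1$ for every step size (Theorem 3).

### 1.2 Related Works

**Distributed Algorithms for PCA:** The closest successor of IARG-PCA is GRASSIA (Wang, Hu and Wai, 2026). For a delay bound $T$, it needs $\mathcal O(T\Delta^{-3/2}\log(1/(\Delta\epsilon)))$ iterations in a prescribed basin and $\mathcal O(T\Delta^{-1}\log(1/\epsilon))$ locally. It covers several components and arbitrary bounded delays, which we do not. It keeps the retraction, and its analysis restricts both the step size and the initial point. Gossip methods (Ye and Zhang, 2021; Aguié et al., 2026) can be accelerated, but they are synchronous.

Table 1: Guarantees for aggregated Riemannian gradient methods.

| | Step size | Initial point | Schedule |
|---|---|---|---|
| IARG-PCA | restricted | within angle $\pi/4$ | bounded delays |
| GRASSIA | restricted | prescribed basin | bounded delays |
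| This paper | arbitrary | arbitrary, with a perturbed first lap | cyclic |

**Self-Tuning Through Scale Invariance:** Unnormalized tangent steps for PCA go back to Krasulina (1969). Salimans and Kingma (2016) observed that norm growth lowers the effective step size. Wu et al. (2018) and Arora et al. (2019) turned this into convergence guarantees for fresh gradients. Section 4.2 follows their two-phase argument, which Ward et al. (2020) also use for AdaGrad-Norm. McMahan and Streeter (2014) correct AdaGrad for delays by explicit bookkeeping. Here the correction comes from the geometry alone.

**Stability of Incremental Aggregation:** Blatt et al. (2007) and Gurbuzbalaban et al. (2017) prove convergence for sufficiently small step sizes. We know of no earlier exact threshold for heterogeneous components. To pass from instability to almost sure avoidance, we follow Lee et al. (2019) and Panageas and Piliouras (2017).

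## 2 ALGORITHM DEVELOPMENT

Let $z_i(w):=\operatorname{grad}f_i(w)$. For (1), this is $-(I-ww^\top)A_iw$. We read agent indices modulo $N$, and agent $t$ acts at iteration $t=0,1,\dots$. A *lap* is $N$ consecutive iterations. Define

$$z^t:=z_t(w^t),\qquad g^t:=\sum_{s=t-N+1}^tz^s,$$

with $z^s:=0$ for $s<0$. The caches thus start empty, as in Algorithm 1 of Wang et al. (2023). IARG-PCA sets $w^{t+1}=(w^t-\eta g^t)/\|w^t-\eta g^t\|$.

We instead keep the unnormalized vector. After dividing it by $\eta$, the iteration reads

$$u^0=w^0/\eta,\qquad u^{t+1}=u^t-g^t+\xi^t,\qquad w^t=u^t/\|u^t\|. \tag{2}$$

The step size now only sets the initial length. The *effective step size* is $\gamma_t:=1/\|u^t\|$.

The perturbation $\xi^t$ is zero for $t\ge N$. For $t<N$, it is drawn independently and uniformly from the ball of radius $\sigma/\eta$, where $0\le\sigma\le1/(4N)$. Its only purpose is to avoid a null set of exceptional trajectories. None of our constants depends on $\sigma$.

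### 2.1 Distributed Implementation

On a connected network, the token follows a Hamiltonian walk. Each agent acts at its first appearance in a tour and otherwise forwards the token. A lap costs at most $2N-2$ transmissions of two vectors.

**Algorithm 1** IARG without retraction

1. Start with the token $(u,g)=(w^0/\eta,0)$ and all caches equal to zero.
2. At iteration $t$, agent $t$ computes $z=z_t(u/\|u\|)$.
3. It adds $z$ to $g$, subtracts its old cache from $g$, and stores $z$.
4. It sets $u\leftarrow u-g+\xi^t$ and passes the token on.

## 3 MAIN RESULTS

Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Assumption 1.** *Each $f_i$ is a $C^2$ function on the sphere, and $\|Dz_i(w)[x]\|\le L_i\|x\|$ for all $x\perp w$. We write $L:=\sum_iL_i>0$.*

Differentiating $\langle z_i(w),w\rangle=0$ shows that $\|z_i\|\le L_i$. Hence $\|g^t\|\le L$ and $\max\mathcal F-\min\mathcal F\le\pi L$.

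**Assumption 2.** *The $f_i$ are those of (1), $\Delta>0$, and no $A_i$ is a multiple of $I$.*

An agent whose matrix is a multiple of $I$ has $z_i\equiv0$ and can simply forward the token. For (1) and $x\perp w$, direct differentiation gives

$$Dz_i(w)[x]=-(I-2ww^\top)\big(A_i-(w^\top A_iw)I\big)x. \tag{3}$$

So Assumption 1 holds with $L_i=\lambda_{\max}(A_i)-\lambda_{\min}(A_i)$. We use these values for PCA, and then $L\le R$.

**Theorem 1.** *Under Assumption 1, iteration (2) is well defined for every $\eta>0$ and $w^0$. For all $t$,*

$$\frac1{2\eta^2}+\sum_{s<t}\min\{t-s,N\}\,\|u^{s+1}-u^s\|^2\ \le\ \|u^t\|^2\ \le\ \Big(\frac2\eta+14NL\Big)^2. \tag{4}$$

*Moreover,*

$$\sum_{t\ge0}\|\operatorname{grad}\mathcal F(w^t)\|^2\le C\Big(\frac L\eta+NL^2\log(2+\eta NL)\Big). \tag{5}$$

In particular, for every $\eta\ge1/(NL)$, at most $\mathcal O(NL^2\epsilon^{-2}\log(2+\eta NL))$ iterates have gradient norm above $\epsilon$.

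To identify the limit, we linearize at $u=v/\gamma$, where $v$ is a unit eigenvector of $A$. Let $P:=I-vv^\top$, and let $H_i:=(v^\top A_iv)I-PA_iP$ act on $v^\perp$. The tangential perturbations of $w^t$ obey

$$y^{t+1}=y^t-\gamma\sum_{s=t-N+1}^tH_sy^s\qquad(t\ge N). \tag{6}$$

With $\gamma=\eta$, this is also the linearization of IARG-PCA. Let $M_\gamma$ map $Y=(y^1,\dots,y^N)$ to $(y^{N+1},\dots,y^{2N})$, and let $\varrho(M_\gamma)$ be its spectral radius. Define $H:=\sum_iH_i$ and

$$\mathcal D(Y):=\|y^1+y^N\|^2+\sum_{i<N}\|y^{i+1}-y^i\|^2,\qquad \mathcal H(Y):=\sum_i\langle H_iy^i,y^i\rangle,$$

$$\gamma^*:=\sup\{\gamma>0:\ 2\gamma\mathcal H(Y)\le\mathcal D(Y)\text{ for all }Y\}.$$

We use the same symbol for a quadratic form, its bilinear form and its Hermitian extension. We write $\bar x:=(x,\dots,x)$.

**Theorem 2.** *Let $H_1,\dots,H_N$ be any real symmetric matrices, and let $\gamma>0$.*

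*(a) The only possible eigenvalues of $M_\gamma$ of modulus one are $1$ and $-1$. They are semisimple, with eigenspaces $\{\bar x:Hx=0\}$ and $\ker(\mathcal D-2\gamma\mathcal H)$, respectively.*

*(b) If $H$ has a negative eigenvalue, or if $\gamma>\gamma^*$, then $\varrho(M_\gamma)>1$.*

*(c) If $H\succ0$ and $\gamma<\gamma^*$, then $\varrho(M_\gamma)<1$.*

In statements about PCA, $\gamma^*$ denotes the threshold at $v=\pm v_1$.

**Proposition 1.** *Under Assumption 2, let $v=\pm v_1$ and $\Lambda:=\min\{\lambda_1,L\}$. Then*

$$\frac2{N\Lambda}\le\gamma^*\le\frac{\pi^2}{2N(\lambda_1-\lambda_d)}.$$

*For $0<\gamma<\gamma^*$,*

$$\log\varrho(M_\gamma)\le-c\min\{\gamma N\Delta,\ \Delta/\Lambda,\ 1-\gamma/\gamma^*\}.$$

Thus $\gamma^*$ is the exact local stability threshold of cyclic IARG-PCA. Our main result is that Algorithm 1 gets below this threshold by itself. Let $\mathcal E_t:=1-\langle w^t,v_1\rangle^2$.

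**Theorem 3.** *Suppose that Assumption 2 holds. For every $\eta>0$ and $w^0\in\mathbb S^{d-1}$, the directions $w^t$ converge to an eigenvector of $A$, and*

$$\gamma_t\to\gamma_\infty\ge\tfrac1{16}\min\{\eta,\,1/(NL)\}.$$

*If $\sigma>0$, then almost surely the limit is $\pm v_1$, $\gamma_\infty<\gamma^*$, and*

$$\limsup_{t\to\infty}\frac Nt\log\mathcal E_t\le-c\min\Big\{\eta N\Delta,\ \frac\Delta L,\ 1-\frac{\gamma_\infty}{\gamma^*}\Big\}<0. \tag{7}$$

**Remark 1.** For any $\eta\ge1/(NL)$, the first two terms in (7) correspond to $\mathcal O((NL/\Delta)\log(1/\epsilon))$ iterations. This is the dependence on $N$ and $\Delta$ that GRASSIA obtains locally with a tuned step size. The third term matters only if $\gamma_\infty$ ends within relative distance $\Delta/L$ of $\gamma^*$. It reflects the fact that $\varrho(M_{\gamma^*})=1$, and we give no lower bound on that distance. The rate (7) is asymptotic; our finite-time guarantee is (5).

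## 4 PROOFS OF THE MAIN RESULTS

We first find a quantity that increases by exactly $N\|g^t\|^2$ at each unperturbed step, and compare it with $\|u^t\|^2$. A second identity, for the linearization, then decides which limits can occur.

### 4.1 Bounding the Length from Below

For $0\le k<N$, let $q_k^t:=\sum_{s=t-k}^{t-1}z^s$. Define

$$p^t:=\sum_{k=0}^{N-1}q_k^t,\qquad J_t:=\|u^t-p^t\|^2-N\sum_{k=0}^{N-1}\|q_k^t\|^2.$$

The vector $u^t-p^t$ is where the iterate would stop if the current caches expired without replacement. It is a virtual iterate in the sense of Mania et al. (2017).

**Lemma 1.** *Let $c^t:=u^0+\sum_{s<t}\xi^s$ and $\beta_t:=\|c^t\|^2-N\sum_{s<t}\|\xi^s\|^2$. Then $\frac12\le\eta^2\beta_t\le\frac{25}{16}$, and*

$$J_t=\beta_t+N\sum_{s<t}\|u^{s+1}-u^s\|^2.$$

*Proof.* The bounds on $\beta_t$ follow from $\sigma\le1/(4N)$, and $J_0=\beta_0$. The vectors $q_k^t+z^t$, for $0\le k<N$, are $q_1^{t+1},\dots,q_{N-1}^{t+1},g^t$. Summing them and their squared norms gives

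$$p^{t+1}+g^t=p^t+Nz^t,$$

$$\sum_k\|q_k^{t+1}\|^2+\|g^t\|^2=\sum_k\|q_k^t\|^2+2\langle p^t,z^t\rangle+N\|z^t\|^2.$$

The first equation gives $u^{t+1}-p^{t+1}=u^t-p^t-Nz^t+\xi^t$. Since $z^t\perp u^t$,

$$\|u^t-p^t-Nz^t\|^2=\|u^t-p^t\|^2+2N\langle p^t,z^t\rangle+N^2\|z^t\|^2.$$

Hence $J_{t+1}=J_t+N\|g^t\|^2$ when $\xi^t=0$.

For $t<N$, we have $u^t-p^t-Nz^t=c^t-Ng^t$. The perturbation therefore adds $\|c^{t+1}\|^2-\|c^t\|^2-2N\langle\xi^t,g^t\rangle$ to the increment. The total is $\beta_{t+1}-\beta_t+N\|g^t-\xi^t\|^2$. □

**Lemma 2.** *With $u^s:=u^0$ for $s<0$,*

$$J_t\le\|u^t\|^2+\sum_{r=1}^N(N-r)\|u^{t-r+1}-u^{t-r}\|^2,\qquad \|u^t\|\le\sqrt{J_t}+2NL.$$

*Proof.* Put $m_k:=(N-k)u^{t-k}-(N-k-1)u^{t-k-1}$ for $0\le k<N$. Then $\sum_km_k=Nu^t$. Summation by parts gives

$$\sum_k\langle m_k,q_k^t\rangle=\sum_{k=1}^{N-1}(N-k)\langle u^{t-k},z^{t-k}\rangle=0.$$

By Cauchy–Schwarz,

$$\|u^t-p^t\|^2=\Big\|\sum_k\Big(\frac{m_k}N-q_k^t\Big)\Big\|^2\le\frac1N\sum_k\|m_k\|^2+N\sum_k\|q_k^t\|^2.$$

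Thus $NJ_t\le\sum_k\|m_k\|^2$. Now apply the identity

$$\|jx-(j-1)y\|^2=j\|x\|^2-(j-1)\|y\|^2+j(j-1)\|x-y\|^2$$

with $j=N-k$. The first two terms telescope to $N\|u^t\|^2$, and $j(j-1)\le N(N-k-1)$. This proves the first bound. The second follows from the definition of $J_t$ and $\|q_k^t\|\le L$. □

Together, the two lemmas give the lower bound in (4). At time $t$ they use only $z^s$ with $s<t$. By induction, $u^t$ never vanishes.

**Remark 2.** The cyclic order matters. Suppose that $z_2(w^0)=-2z_1(w^0)\ne0$, that $\sigma=0$, and that the agents act in the order $1,2,2,2,2,2$. As $\eta\to0$, the increments of $\|u^t\|^2/\|z_1(w^0)\|^2$ tend to $1,3,1,-1,-3,-5$. The iterate ends shorter than it began, which the two lemmas exclude for cyclic visits.

### 4.2 Bounding the Length from Above

Write $\rho_t:=\|u^t\|$ and $b_t:=\sqrt{J_t}$. By Lemma 1,

$$\frac1{\sqrt2\,\eta}\le b_N\le\frac3{2\eta}+NL,\qquad b_{t+1}^2=b_t^2+N\|g^t\|^2\quad(t\ge N).$$

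For $t\ge2N$, Lemma 2 and $\|g^s\|\le L$ give

$$b_t-NL\le b_{t-N}\le\rho_t\le b_t+2NL. \tag{8}$$

For the same $t$, with dist denoting geodesic distance,

$$\|\operatorname{grad}\mathcal F(w^t)-g^t\|\le L\max_{t-N<s\le t}\operatorname{dist}(w^s,w^t). \tag{9}$$

**Lemma 3.** *We have $b_\infty:=\lim_t b_t\le b_N+11NL$.*

*Proof.* We may assume that there is a first $t_0\ge2N$ with $b_{t_0}\ge5NL$. Then $b_{t_0}\le b_N+6NL$.

Let $t\ge t_0$, so that $\rho_t\ge4NL$. The polygon through $u^{t-N+1},\dots,u^{t+1}$ stays within $NL$ of $u^t$. Its points therefore have norms in $[\frac34\rho_t,\frac54\rho_t]$.

The function $u\mapsto\mathcal F(u/\|u\|)$ has gradient $\operatorname{grad}\mathcal F(u/\|u\|)/\|u\|$. Its Hessian has norm at most $2L/\|u\|^2$. Put $a_s:=\|g^s\|^2/\rho_s$. Taylor's formula and (9) give

$$\begin{aligned}\mathcal F(w^{t+1})-\mathcal F(w^t)&\le-a_t+\frac{16L}{9\rho_t^2}\|g^t\|\sum_{s=t-N+1}^t\|g^s\|\\&\le-a_t+\frac1{4N}\sum_{s=t-N+1}^t(a_t+a_s).\end{aligned}$$

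The last step uses $\|g^t\|\|g^s\|/\rho_t\le\frac{\sqrt5}4(a_t+a_s)$.

Sum over $t\ge t_0$. The terms with $s<t_0$ satisfy $a_s\le L/(3N)$, so $\frac12\sum_{t\ge t_0}a_t\le(\pi+\frac1{12})L$. By (8),

$$b_{t+1}-b_t\le\frac{N\rho_ta_t}{2b_t}\le0.7Na_t.$$

Hence $b_\infty\le b_{t_0}+5NL$. □

*Proof of Theorem 1.* Lemmas 2 and 3 give the upper bound in (4) for $t\ge N$. For $t<N$ it follows directly from (2). Lemma 3 also gives

$$\sum_{t\ge N}\|g^t\|^2=\frac{b_\infty^2-b_N^2}N\le C\Big(\frac L\eta+NL^2\Big). \tag{10}$$

Let $t\ge2N$ and $t-N<s\le t$. Then $\|u^s-u^t\|^2\le b_t^2-b_{t-N}^2$ by Cauchy–Schwarz. With (8), this yields

$$\operatorname{dist}(w^s,w^t)^2\le\pi^2\min\Big\{1,\frac{b_t^2}{b_{t-N}^2}-1\Big\}\le4\pi^2\log\frac{b_t}{b_{t-N}}.$$

The squared errors in (9) therefore sum to at most $4\pi^2NL^2\log(b_\infty/b_N)$, where $b_\infty/b_N\le1+16\eta NL$. The first $2N$ terms of (5) contribute at most $2NL^2$. Together with (10), this proves (5). □

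### 4.3 Locating the Stability Threshold

For a solution of (6), put $e^t:=y^{t+1}-y^t$. Subtracting consecutive equations gives

$$2y^t-y^{t-1}-y^{t+1}=e^{t-1}-e^t=\gamma H_t(y^t-y^{t-N})\qquad(t>N). \tag{11}$$

Define $\Phi:=\mathcal D-2\gamma\mathcal H$ and

$$\ell(Y):=y^1+y^{N+1}=y^1+y^N-\gamma\sum_iH_iy^i,\qquad \Psi(Y):=\Phi(Y)-\|\ell(Y)\|^2.$$

Directly from the definitions,

$$\Phi(Y,\bar x)=2\langle\ell(Y),x\rangle,\qquad \ell(\bar x)=2x-\gamma Hx. \tag{12}$$

**Lemma 4.** *For every $\gamma>0$ and every $Y$,*

$$\Psi(Y)-\Psi(M_\gamma Y)=\sum_{t=1}^N\|e^t+e^{t+N}\|^2.$$

*Proof.* It suffices to treat real $Y$. For $t>N$, let

$$\psi_t:=\sum_{s=t-N}^{t-1}\big(\|e^s\|^2-2\gamma\langle H_sy^s,y^s\rangle\big)-2\langle e^{t-1},y^t+y^{t-N}\rangle.$$

Since $y^1+y^N=\ell(Y)-e^N$, we have $\psi_{N+1}=\Psi(Y)$. Likewise, $\psi_{2N+1}=\Psi(M_\gamma Y)$.

By (11) and the symmetry of $H_t$, the terms of $\psi_{t+1}-\psi_t$ that contain $H_t$ sum to $-2\langle e^{t-1}-e^t,y^t+y^{t-N}\rangle$. Therefore

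$$\psi_{t+1}-\psi_t=\|e^t\|^2-\|e^{t-N}\|^2-2\langle e^t,e^t+e^{t-N}\rangle=-\|e^t+e^{t-N}\|^2.$$

Summing over $N<t\le2N$ proves the lemma. □

*Proof of Theorem 2.* (a) Suppose that $M_\gamma Y=\mu Y$, with $Y\ne0$ and $|\mu|=1$. Lemma 4 gives $(1+\mu)e^t=0$ for all $t$.

If $\mu\ne-1$, the solution is constant. Then $\mu=1$ and $Y=\bar x$ with $Hx=0$. Conversely, every such $\bar x$ is fixed.

If $\mu=-1$, equation (11) says that $Y\in\ker\Phi$. Conversely, let $Y\in\ker\Phi$. Then $\ell(Y)=0$ by (12). So the extension $y^{t+N}=-y^t$ satisfies (6) at $t=N$ and (11) afterwards, and it is a solution.

By (12), both eigenspaces lie in $\ker\Psi$. Suppose that $M_\gamma Y=\pm Y+Y_0$, where $Y_0$ is an eigenvector for $\pm1$. Then $\Psi(M_\gamma^kY)$ is constant in $k$. Lemma 4 gives $e^{t+N}=-e^t$ for all $t$, so the solution is bounded. But $M_\gamma^kY$ grows linearly. This contradiction proves semisimplicity.

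(b) If $Hx=\alpha x$ with $\alpha<0$ and $\|x\|=1$, then $\Psi(\bar x)=\gamma\alpha(2-\gamma\alpha)<0$. If $\gamma>\gamma^*$, then $\Psi\le\Phi$ also takes a negative value. In either case, choose $Y$ with $\Psi(Y)<0$.

If $\varrho(M_\gamma)\le1$, part (a) shows that $M_\gamma^kY$ is an element of $\ker\Psi$ plus a vector tending to zero. Then $\Psi(M_\gamma^kY)\to0$. This is impossible, because the sequence is nonincreasing.

(c) Here $\Phi\succ0$. Expanding $\Phi(Y-\bar x)\ge0$ with $x=\ell(Y)/2$ gives $\Psi(Y)\ge\frac\gamma2\langle H\ell(Y),\ell(Y)\rangle$. If $\ell(Y)=0$, then $\Psi(Y)=\Phi(Y)$. Hence $\Psi\succ0$, and Lemma 4 gives $\varrho(M_\gamma)\le1$. Part (a) excludes equality. □

### 4.4 Identifying the Limit

From now on, Assumption 2 holds. For $k\ge1$, define the state

$$S_k:=(w^{kN-N+1},\dots,w^{kN-1},u^{kN})\in(\mathbb S^{d-1})^{N-1}\times(\mathbb R^d\setminus\{0\}).$$

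Then $S_{k+1}=G(S_k)$ for a smooth map $G$, defined wherever no intermediate iterate vanishes.

For a unit eigenvector $v$ and $\gamma>0$, the state $S(v,\gamma):=(v,\dots,v,v/\gamma)$ is fixed. There $DG$ is block triangular. Its diagonal blocks are $M_\gamma$ and a radial eigenvalue $1$.

We use three lemmas, proved in Appendix A. The first two are standard local arguments for a smooth map $G$ with a fixed point $S^*$.

**Lemma 5.** *Suppose that $S^*$ lies on a manifold of fixed points whose dimension is the algebraic multiplicity of the eigenvalue $1$ of $DG(S^*)$. If an orbit has $S^*$ as a limit point and $\sum_k\|S_{k+1}-S_k\|^2<\infty$, then it converges to $S^*$.*

**Lemma 6.** *Suppose that $\varrho(DG(S^*))>\theta>0$. Then $S^*$ has a neighborhood $U$ such that the points whose orbits stay in $U$ and satisfy $\|S_k-S^*\|=\mathcal O(\theta^k)$ form a null set.*

**Lemma 7.** *There is $\theta<1$ such that every orbit converging to $S(\pm v_1,\gamma^*)$ does so at rate $\mathcal O(\theta^k)$.*

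*Proof of Theorem 3.* By (4), the states stay in a compact set. By (10), $\sum_k\|S_{k+1}-S_k\|^2<\infty$. By (5) and (10), every limit point has the form $S(v,\gamma)$ with $Av=\lambda v$.

Let $m$ be the multiplicity of $\lambda$. The fixed points of this form make up an $m$-dimensional manifold. Since $H=\lambda I-A$ on $v^\perp$, Theorem 2(a) shows that the eigenvalue $1$ of $DG$ has algebraic multiplicity $(m-1)+1$. Lemma 5 now gives convergence, and (4) gives the bound on $\gamma_\infty$.

Now let $\sigma>0$, so that $S_1$ has a density. One iteration acts by

$$(w_1,\dots,w_{N-1},\rho w_N)\mapsto\Big(w_2,\dots,w_N,\ \rho w_N-\sum_iz_{j+i}(w_i)\Big)$$

for some $j$. Its differential is invertible exactly when $w_N$ and the range of $Dz_{j+1}(w_1)$ span $\mathbb R^d$.

Since $A_{j+1}$ is not a multiple of $I$, the number $w_1^\top A_{j+1}w_1$ is an eigenvalue of $A_{j+1}$ only on a null set. Off that set, (3) shows that the range is a hyperplane. The differential is therefore invertible almost everywhere. It follows that preimages of null sets under $G$ are null.

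If $v\ne\pm v_1$, then $Hv_1=(\lambda-\lambda_1)v_1$, with $\lambda<\lambda_1$. By Theorem 2(b), we thus have $\varrho(DG)>1$ at every $S(v,\gamma)$ with $v\ne\pm v_1$ or $\gamma>\gamma^*$. Apply Lemma 6 with $\theta=1$ at these points, and take a countable subcover of the neighborhoods. An orbit converging to one of these points eventually stays in one of these neighborhoods. This event has probability zero.

Lemmas 6 and 7 exclude the two points $S(\pm v_1,\gamma^*)$ in the same way, since $\varrho(DG)=1$ there.

So almost surely $v=\pm v_1$ and $\gamma_\infty<\gamma^*$. Let $Y_k$ collect the tangential parts $Pw^t$ of the $N$ directions in $S_k$. Then $Y_{k+1}=M_{\gamma_\infty}Y_k+o(\|Y_k\|)$, which gives $\limsup_k\|Y_k\|^{1/k}\le\varrho(M_{\gamma_\infty})$. Since $\mathcal E_t=\|Pw^t\|^2$, Proposition 1 yields (7). □

## 5 CONCLUSION & DISCUSSION

The retraction in IARG-PCA discards one number, the length of the iterate. Under cyclic visits, keeping that number is enough to find a stable step size, whatever the data and the number of agents.

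Three questions remain open. The first is a quantitative bound on the time spent near saddles and on the distance from $\gamma_\infty$ to $\gamma^*$. The second is which other schedules are self-tuning, given Remark 2. The third concerns several components. Lemmas 1 and 2 apply to every linear combination of the columns of a matrix iterate, but our null-set argument would need to be replaced.

## Appendix

## A MISSING PROOFS

In A.1 and A.2, constants may depend on the map $G$.

### A.1 Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Choose local coordinates $(a,b)$ in which the manifold is $\{a=0\}$. Then

$$G(a,b)=\big(T(b)a,\ b+E(b)a\big)+\mathcal O(\|a\|^2),$$

and $I-T(b)$ is invertible by the multiplicity hypothesis. Replace $b$ by $b+E(b)(I-T(b))^{-1}a$. In a small neighborhood of $S^*$, we then have

$$\|a_k\|\le C\|S_{k+1}-S_k\|,\qquad \|b_{k+1}-b_k\|\le C\|a_k\|^2.$$

Start at an index where $S_k$ is close to $S^*$ and the remaining sum of squared increments is small. By induction, these bounds keep the orbit in the neighborhood. They also show that $a_k\to0$ and that $b_k$ converges. □

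*Proof of Lemma 6.* Choose $\alpha\in(\theta,\varrho(DG(S^*)))$ that is not the modulus of an eigenvalue. In a chart, split the space as $E_-\oplus E_+$, according to whether the eigenvalues have modulus below or above $\alpha$. Use adapted norms, and let $U$ be a small ball.

Consider the difference $x$ of two orbits that stay in $U$. If $\|x_+\|>\|x_-\|$ at some step, this inequality persists, and each step multiplies $\|x_+\|$ by at least $\alpha$. That is incompatible with $x_k=\mathcal O(\theta^k)$. So the set in question is a Lipschitz graph over a subset of $E_-$. It is null because $E_+\ne\{0\}$. □

### A.2 Proof of Lemma 7

We first show that the eigenvalues at $-1$ leave the unit disc as $\gamma$ increases. Let $\mathcal K:=\ker(\mathcal D-2\gamma^*\mathcal H)$. On $\mathcal K$, the form $\mathcal H=\mathcal D/(2\gamma^*)$ is positive definite.

By Theorem 2 and continuity, $M_{\gamma^*}$ equals $-I$ on $\mathcal K$ and has spectral radius below one on an invariant complement. So there is a smooth family $V_\delta$, with $V_0=I$, such that

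$$V_\delta^{-1}M_{\gamma^*+\delta}V_\delta=\big(-I-\delta B+\mathcal O(\delta^2)\big)\oplus T_\delta.$$

Here $B$ acts on $\mathcal K$, and $\|T_\delta\|\le\theta_0<1$ in an adapted norm for small $\delta$.

For a solution of (6), put $\tilde y^t:=y^t+y^{t+N}$ and $\tilde Y:=Y+M_\gamma Y$. Pair (11), for $N<t\le2N$, with $X=(x^1,\dots,x^N)$. This gives

$$(\mathcal D-2\gamma\mathcal H)(M_\gamma Y,X)=-\gamma\mathcal H(\tilde Y,X)+\langle\tilde y^N,x^1\rangle+\langle\tilde y^{N+1},x^N\rangle.$$

Take $\gamma=\gamma^*+\delta$ and $Y=V_\delta h$, with $h,X\in\mathcal K$ and $h\ne0$. Then $\tilde Y=-\delta Bh+\mathcal O(\delta^2)$. The terms of order $\delta$ give

$$2\mathcal H(h,X)=\gamma^*\mathcal H(Bh,X)-\langle(Bh)^N,x^1\rangle+\langle(Bh)^1,x^N\rangle.$$

The choice $X=h$ shows that $Bh\ne0$. The choice $X=Bh$ then gives

$$2\mathcal H(h,Bh)=\gamma^*\mathcal H(Bh)>0. \tag{13}$$

We now turn to the nonlinear map near $S(v,\gamma^*)$, where $v=\pm v_1$. The quantity $J_{kN}$ is a smooth function $J$ of $S_k$. Since each $z_i(v)$ is orthogonal to $v$, the value $J(S(v,\gamma))$ equals $\gamma^{-2}$ plus a constant. We may therefore use coordinates $(h,s,\delta)$ defined by

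$$J(S)=J(S(v,\gamma^*+\delta)),\qquad Y=V_\delta(h,s),$$

where $Y$ collects the tangential parts of the directions in $S$. By Lemma 1, $\delta_k-\delta_{k+1}$ is comparable to the sum of $\|g^t\|^2$ over the lap. In particular, $0\le\delta_k-\delta_{k+1}\le C\|Y_k\|^2$. Taylor expansion gives, for a quadratic map $Q$,

$$h_{k+1}=-h_k-\delta_kBh_k+Q(h_k,s_k)+\mathcal O\big(\delta_k^2\|h_k\|+|\delta_k|\|Y_k\|^2+\|Y_k\|^3\big),$$

$$\|s_{k+1}\|\le\theta_0\|s_k\|+C\|Y_k\|^2.$$

Consider an orbit with $(h_k,s_k,\delta_k)\to0$. Suppose first that $\|h_k\|\le\|s_k\|$ for all large $k$. Then $Y_k$, and hence $\delta_k$, is $\mathcal O(\theta^k)$ with $\theta=(1+\theta_0)/2$, as required.

Otherwise, $\|h_k\|>\|s_k\|$ for all large $k$, because this cone is invariant near the fixed point. It follows that $\|h_{k+1}\|/\|h_k\|\to1$, and then that $\|s_k\|=\mathcal O(\|h_k\|^2)$.

The squared increments of $w^t$ over the lap now sum to $(1+o(1))\mathcal D(h_k)$. Hence $\delta_k-\delta_{k+1}\ge c\|h_k\|^2$. Summing over all later laps gives $\delta_k/\|h_k\|^2\to+\infty$.

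Over two laps the quadratic terms cancel, because $Q(-h,0)=Q(h,0)$. Therefore

$$h_{k+2}=h_k+2\delta_kBh_k+o(\delta_k\|h_k\|).$$

By (13), $\mathcal H(h_{k+2})>\mathcal H(h_k)>0$ for all large $k$. This contradicts $h_k\to0$. □

### A.3 Proof of Proposition 1

Here $H\succeq\Delta I$. We also have $\|H_i\|\le L_i$ and $-PA_iP\preceq H_i\preceq(v_1^\top A_iv_1)I$. Hence $\mathcal H(Y)\le\Lambda\max_i\|y^i\|^2$. Each $2y^i$ is a signed sum of the $N$ vectors whose squared norms make up $\mathcal D(Y)$. So $4\|y^i\|^2\le N\mathcal D(Y)$, and $\gamma^*\ge2/(N\Lambda)$.

For an $N$-periodic complex sequence $x$, define

$$\mathcal D_\phi(x):=\sum_{t=1}^N\|e^{\mathrm i\phi/N}x^{t+1}-x^t\|^2,\qquad \chi(\omega):=4\sin^2\frac\omega{2N}.$$

The form $\mathcal D_\phi$ multiplies the $k$-th Fourier mode by $\chi(\phi+2\pi k)$. Substituting $y^t=e^{\mathrm i\pi t/N}x^t$ in the definition of $\gamma^*$ shows that

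$$\mathcal D_\pi-2\gamma\mathcal H\succeq0\qquad(0<\gamma\le\gamma^*). \tag{14}$$

Testing (14) on the constant sequence $v_d$ gives the upper bound on $\gamma^*$. In particular, $\gamma^*N\Delta\le\pi^2/2$.

We need two more estimates. If $x$ has mean zero, each $x^t$ is a combination of the $N$ increments of $x$, with coefficients in $[-1,1]$. Cauchy–Schwarz and the bounds on $H_i$ then give

$$|\mathcal H(x)|\le\Lambda N\mathcal D_0(x). \tag{15}$$

For real $\omega$ and complex $\delta$ with $|\delta|\le r:=\operatorname{dist}(\omega,2\pi N\mathbb Z)$, the sine addition formula gives

$$\chi(\omega+\delta)=\chi(\omega)\big(1+\mathcal O(|\delta|/r)\big). \tag{16}$$

Let $\gamma<\gamma^*$, and let $\mu=e^{-\tau+\mathrm i\phi}$ be a nonzero eigenvalue of $M_\gamma$. Then $\tau>0$ by Theorem 2(c). By conjugation, we may take $0\le\phi\le\pi$. We may also assume that $\tau$ is below a small absolute constant, since otherwise the claimed bound holds.

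Write the corresponding solution as $y^t=e^{(-\tau+\mathrm i\phi)t/N}x^t$, with $x$ periodic. Equation (11) becomes

$$(\mathcal Cx)^t=\gamma(1-\mu^{-1})H_tx^t, \tag{17}$$

where $\mathcal C$ multiplies the $k$-th Fourier mode by $\chi(\phi+2\pi k+\mathrm i\tau)$. Fix a large absolute constant $K$.

*Case 1: $\phi\ge K\tau$.* Pairing (17) with $x$ and using (16) gives

$$\mathcal D_\phi(x)\big(1+\mathcal O(\tau/\phi)\big)=2\gamma\sin(\phi/2)\,e^{\mathrm i(\pi-\phi)/2}\,\mathcal H(x).$$

Here $\mathcal D_\phi(x)>0$ and $\mathcal H(x)$ is real. Comparing arguments yields $\pi-\phi=\mathcal O(\tau/\phi)$. For large $K$ this forces $\phi\ge\pi/2$, so $\pi-\phi=\mathcal O(\tau)$. By (16), we get $2\gamma\mathcal H(x)=(1+\mathcal O(\tau))\mathcal D_\pi(x)$. Applying (14) at $\gamma^*$ gives $\tau\ge c(1-\gamma/\gamma^*)$.

*Case 2: $\phi<K\tau$.* Now $|1-\mu^{-1}|$ is comparable to $\tau$. Write $x=\bar m+\tilde x$, where $\tilde x$ has mean zero. Put $E:=\mathcal D_0(\tilde x)$ and $\kappa:=1+\gamma N\Lambda$.

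The form in (14) is at most $\pi^2\|a\|^2/N$ on a constant sequence $\bar a$. By (15) and (16), it is at most $C\kappa E$ on $\tilde x$. Its mixed term is $-2\gamma\mathcal H(\bar a,\tilde x)$. Cauchy–Schwarz for this form gives

$$\gamma\Big\|\sum_tH_t\tilde x^t\Big\|\le C\sqrt{\kappa E/N}. \tag{18}$$

Pairing (17) with $\tilde x$, and using (15), (16) and (18), gives

$$E\le C\tau\big(\kappa E+\|m\|\sqrt{\kappa E/N}\big).$$

So either $\tau\ge c/\kappa$, or $\sqrt E\le C\tau\|m\|\sqrt{\kappa/N}$.

In the second alternative, $m\ne0$. Sum (17) over $t$, and use (18) together with $|\chi(\phi+\mathrm i\tau)|\le C\tau^2/N^2$. This gives

$$\gamma\Delta\|m\|\le\gamma\|Hm\|\le C\tau\kappa\|m\|/N.$$

Since $\gamma N\Delta\le\pi^2/2$, both alternatives imply

$$\tau\ge\frac{c\,\gamma N\Delta}{\kappa}\ge\frac c2\min\{\gamma N\Delta,\ \Delta/\Lambda\}.$$

The two cases together prove the proposition. □
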